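# ON THE MANIPULABILITY OF OPEN-MINDED BAYESIANISM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sterkenburg and de Heide [15] show that the *hybrid* open-minded Bayesian of Wenmackers and Romeijn [16] can be kept from converging to the truth by new hypotheses that fit the old evidence perfectly. We ask how many adjustable parameters this really takes, and how much control over the agent further parameters buy. For Markov hypotheses and $t$ tosses of a fair coin, we find two sharp thresholds. Convergence is guaranteed if and only if new hypotheses have $o(\sqrt t)$ parameters. The agent's errors still have density zero below $\sqrt t\,\ln t/(2\sqrt{\ln 2})$ parameters, but above this number the agent can be made permanently all but certain that the next toss will land heads. We also determine the exact worst-case size of the errors and the exact exponent of their number.

## §1. Introduction

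A Bayesian agent that gives the true hypothesis positive prior probability will almost surely come to predict as this hypothesis does [2]. The guarantee presupposes that the hypotheses were listed before the data arrived. In an actual inquiry many are put forward later, by people who have seen the data and adjusted their proposals to them.

Wenmackers and Romeijn [16], building on Shimony [14], describe agents that can take in such latecomers. Their *hybrid* agent gives a new hypothesis a prior from a limited reserve and then evaluates it on all the evidence, old and new. Sterkenburg and de Heide [15] showed that this agent can fail to converge even when it possesses the true hypothesis. In their counterexample the truth is a fair coin, and at ever wider intervals a hypothesis arrives that gives probability 1 to the entire past. They restore convergence with a *forward-looking* agent, for which a new hypothesis's fit to old evidence counts for nothing.

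A defender of the hybrid agent has two replies. First, the offending hypotheses memorize the data, whereas serious proposals have far fewer parameters than there are observations. Second, the errors that the counterexample establishes occur at a vanishing fraction of times. How far do these replies go? If we bound the number of parameters of new hypotheses, how badly and how often can their proposer make the agent err?

We answer this question for Markov hypotheses. Suppose that the truth is a fair coin, that the agent possesses it from the start, and that a hypothesis proposed at time $t$ may have $M(t)$ parameters.

(i) The worst-case limiting error, in Kullback–Leibler divergence, is exactly $\limsup M(t)^2/2t$. So convergence is guaranteed if and only if $M(t)=o(\sqrt t)$.

(ii) Once convergence fails, the worst-case number of errors up to time $T$ has exponent $\min\{1,\frac12+\overline\beta\}$, where $\overline\beta=\limsup M(t)/\sqrt{t\ln t\log_2t}$.

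(iii) If the lower limit of this last ratio exceeds $\frac12$, the proposer can make the agent's probability of heads converge to 1. If it is below $\frac12$, no proposer can.

Overfitting has long been discussed as the reason to distrust accommodation; see Hitchcock and Sober [5]. The closest formal work besides [15] is that of Schwartzstein and Sunderam [13]. Their persuader proposes a model that fits given data better than the true one, and faces a trade-off between fit and movement of the receiver's beliefs. That trade-off also drives (i), whose quantitative form combines ideas of Wilks [17] and Scheffé [12]. Results (ii) and (iii) turn on something that a single act of persuasion lacks: an open-minded Bayesian keeps every hypothesis it is given, so the proposer must compete with its own earlier proposals. Existing positive results on growing sets of predictors [9] and on data-dependent priors [10] do not cover this situation. The former score a newcomer only from its arrival, and the latter concern priors with estimated hyperparameters.

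Section 2 sets out the framework. Section 3 treats the size of the errors, for a coin of any bias, and Section 4 treats their number, for a fair coin. We conclude in Section 5. The proofs are collected in Section 6.

## §2. The hybrid agent and its proposer

We recall the setting of [15] (Sections 2.1 and 2.2) and then add a bound on the complexity of hypotheses (Section 2.3).

***2.1. Outcomes, hypotheses and schemes.*** The agent observes outcomes $E_1,E_2,\ldots\in\{0,1\}$, and $E^t$ denotes the first $t$ of them. A hypothesis is a probability measure on infinite outcome sequences. The true hypothesis $H^*$ is the Bernoulli measure that gives outcome 1 probability $\theta\in(0,1)$. "Almost surely" (a.s.) always refers to $H^*$.

At time $t$ the agent has a finite hypothesis set $\Theta_t$, obtained from $\Theta_{t-1}$ by adding at most one new hypothesis. We assume $H^*\in\Theta_0$. Each hypothesis receives on arrival an absolute prior $\pi(H)>0$, and these priors sum to at most 1. We write $\pi^*=\pi(H^*)$.

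A *scheme* specifies $\Theta_t$ and its priors as a function of $E^t$. Our upper bounds hold for all schemes. In our lower bounds the initial hypotheses and their priors are given, and the proposer has no say over later priors either. The $j$-th newcomer receives $\pi_j$, for a *schedule* $\pi_1,\pi_2,\ldots$ fixed in advance. A schedule is *polynomial* if $\pi_j\ge cj^{-C}$ for some constants $c,C>0$.

***2.2. The hybrid open-minded Bayesian.*** Define the *weight* of a hypothesis, and the total weights after and before the proposal at time $t$, by

$$W_t(H)=\pi(H)\frac{H(E^t)}{H^*(E^t)},\qquad Z_t=\sum_{H\in\Theta_t}W_t(H),\qquad Z_t^-=\sum_{H\in\Theta_{t-1}}W_t(H).\tag{1}$$

Both totals are at least $\pi^*$. The hybrid agent's posteriors and predictive probabilities are

$$P_t(H)=\frac{W_t(H)}{Z_t},\qquad P_t(1)=\sum_{H\in\Theta_t}P_t(H)\,H(1\mid E^t).\tag{2}$$

The factor $H^*(E^t)$ cancels in (2) and serves only our bookkeeping.

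Let $p_t$ be the posterior of the hypothesis proposed at time $t$, or 0 if there is none. Put $\iota_t=-\ln(1-p_t)=\ln(Z_t/Z_t^-)$. We say that the newcomer *enters at odds $A$* if its weight is $AZ_t^-$. From (1) and (2),

$$Z_t=Z_0\,\exp\Big(\sum_{s=1}^t\iota_s\Big)\prod_{s=0}^{t-1}\frac{P_s(E_{s+1})}{H^*(E_{s+1}\mid E^s)}.\tag{3}$$

The product is the likelihood ratio of the *completed agent measure* of [15]. It is a nonnegative martingale, hence a.s. bounded.

***2.3. Hypotheses of bounded complexity.*** The *context* $c_k(E^t)$ consists of the last $k$ symbols of $0^kE^t$. A hypothesis $H$ has *order $k$* if there are parameters $q_w\in[0,1]$, one for each $w\in\{0,1\}^k$, with $H(1\mid E^t)=q_{c_k(E^t)}$. A hypothesis of order $k$ also has every higher order.

DEFINITION 2.1. *An order bound is a nondecreasing function $\kappa:\mathbb N\to\mathbb N$. A scheme obeys $\kappa$ if all members of $\Theta_t$ always have order $\kappa(t)$. We write $M(t)=2^{\kappa(t)}$ for the permitted number of parameters.*

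From here on an order bound is given, and all schemes are understood to obey it.

## §3. The size of the errors

***3.1. The first threshold.*** The agent *weakly merges* with the truth if a.s. $P_t(1)\to\theta$ [7]. We measure its error by

$$D(x\Vert q)=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q}.$$

Put $\gamma=\min\{\theta,1-\theta\}$ and

$$\alpha=\limsup_{t\to\infty}\frac{(2/\gamma)^{\kappa(t)}}{2t}\in[0,\infty].\tag{4}$$

For a fair coin, $\alpha=\limsup M(t)^2/2t$.

THEOREM 3.2. *(a) There is a measure-1 class of outcome streams on which, for all schemes simultaneously, $\limsup_tD(\theta\Vert P_t(1))\le\alpha$.*

*(b) For every schedule and every $0<a<\alpha$, there is a scheme for which a.s. $\limsup_tD(\theta\Vert P_t(1))\ge a$.*

*Proof.* See Appendix 6.2. □

COROLLARY 3.3. *The hybrid agent weakly merges with the truth under every scheme if and only if $\alpha=0$. For a fair coin this means $M(t)=o(\sqrt t)$. It holds for all $\theta\in(0,1)$ if and only if $\kappa(t)=o(\ln t)$.*

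***3.2. Discussion.*** By fitting $M$ parameters to a fair coin, a proposer gains about $M/2$ in log-likelihood over the truth. The best-fitting hypothesis is harmless, since its inaccuracy is spread over all contexts. But the proposer knows which context is current, and can give up the entire gain in exchange for distorting that one parameter. The current context has occurred about $t/M$ times, so setting its parameter to $q$ costs about $(t/M)D(\frac12\Vert q)$. Equating cost and gain yields $M^2/2t$.

This is the geometry of Scheffé's simultaneous confidence intervals [12]. The condition $M^2/t\to0$ is also familiar from likelihood asymptotics in growing dimension [11].

The measure-1 class in Theorem 3.2(a) does not depend on the scheme. Sterkenburg and de Heide show that this strongest form of convergence is unattainable in general, and note that restrictions on the hypotheses might allow it [15, Section 4.1]. The restriction $\alpha=0$ does.

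## §4. The number of the errors

In this section the coin is fair. We abbreviate

$$d(q)=D(\tfrac12\Vert q)=-\tfrac12\ln\big(4q(1-q)\big).$$

***4.1. The second threshold.*** Theorem 3.2 leaves open whether the failure of convergence is occasional or pervasive.

DEFINITION 4.4. *For $\varepsilon\in(0,\frac12)$, an $\varepsilon$-error is a time $t$ with $|P_t(1)-\frac12|>\varepsilon$, and $\mathrm{Err}_T(\varepsilon)$ is the number of $\varepsilon$-errors up to time $T$. The agent almost weakly merges with the truth [8] if a.s. $\mathrm{Err}_T(\varepsilon)=o(T)$ for every $\varepsilon$. A scheme captures the agent if a.s. $P_t(1)\to1$.*

The relevant scale is

$$\beta(t)=\frac{M(t)}{\sqrt{t\ln t\log_2t}},\qquad\underline\beta=\liminf_{t\to\infty}\beta(t),\qquad\overline\beta=\limsup_{t\to\infty}\beta(t).\tag{5}$$

We need both limits because $M(t)$ at least doubles whenever it changes.

THEOREM 4.5. *Let $\varepsilon\in(0,\frac12)$ and $\rho=\min\{1,\frac12+\overline\beta\}$.*

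*(a) If $\alpha<d(\frac12+\varepsilon)$, then under every scheme there are a.s. only finitely many $\varepsilon$-errors.*

*(b) Under every scheme, a.s. $\mathrm{Err}_T(\varepsilon)\le T^{\rho+o(1)}$.*

*(c) If $\alpha>d(\frac12+\varepsilon)$, then for every polynomial schedule and every $\rho'<\rho$ there is a scheme under which a.s. $\mathrm{Err}_T(\varepsilon)\ge T^{\rho'}$ for infinitely many $T$.*

*Proof.* Part (a) follows from Theorem 3.2. See Appendix 6.3 for (c) and Appendix 6.4 for (b). □

So at the first threshold the worst-case number of errors jumps from finite to about $\sqrt T$. Its exponent then rises linearly with $\overline\beta$ until the second threshold is reached.

THEOREM 4.6. *(a) If $\overline\beta<\frac12$, the agent almost weakly merges with the truth under every scheme. If $\overline\beta>\frac12$, then for every polynomial schedule there is a scheme under which it does not.*

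*(b) If $\underline\beta<\frac12$, then under every scheme a.s. $\liminf_t|P_t(1)-\frac12|=0$. If $\underline\beta>\frac12$, then for every polynomial schedule there is a scheme that captures the agent.*

*Proof.* See Appendix 6.3 for the schemes and Appendix 6.4 for the guarantees. □

***4.2. Discussion.*** We explain informally where the second threshold comes from.

*4.2.1. The proposer's own past.* To cause an error, a newcomer must hold its own against all earlier proposals. If each newcomer simply matches the existing total weight, that total doubles every time. Since it can never exceed about $e^{M/2}$, the proposer runs out of room after some multiple of $M$ errors. This accounts for the exponent $\frac12$.

To do better, the proposer needs hypotheses that lose their weight once they have served their purpose. So it lets a newcomer bet on a run of $L$ ones, allowing each zero only probability $2^{-L}$. The agent follows the bet. The bet is nearly always lost, and the hypothesis is then out of the way. Up to logarithmic factors, the proposer now gets $2^L$ errors for each doubling of the total weight.

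The bet distorts $L$ parameters, each at a cost of about $(t/M)(L\ln2)/2$. It is affordable when $L^2\ln2<M^2/t$, that is, when $2^L<t^{\beta(t)}$. This gives about $t^{1/2+\beta(t)}$ errors.

*4.2.2. Why nothing does better.* The main work lies in the converse. We show that a competitive hypothesis, however it distributes its distortions, has from almost every context a short continuation of the data on which it survives (Lemma 6.12). Survivors keep their weight for a long time, and so they accumulate. This limits the total posterior that newcomers can receive, which by (3) limits the number of errors.

*4.2.3. How innocent the proposals look.* The capturing scheme uses hypotheses with $O(\sqrt t\ln t)$ parameters. They can be chosen so that all but $O(\ln t)$ of these parameters are within $o(1)$ of the true value. A forecaster that simply used the relative frequencies in the same contexts would converge to the truth (Lemma 6.7). So the data are ample for the model, and the failure is due to the proposer's freedom to choose among hypotheses that fit well.

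## §5. Conclusion

The defender of the hybrid agent is partly right. Full credit for old evidence is compatible with truth-convergence, even against a hostile proposer whose hypotheses grow in complexity without bound. But having far fewer parameters than observations is not enough. For a fair coin the guarantee ends at $\sqrt t$ parameters. The second reply, that the errors are rare, holds for just one more logarithmic factor. Beyond that, an agent that has had the true hypothesis all along can be made confidently wrong at every late time.

We have not settled the boundary cases $\alpha=d(\frac12+\varepsilon)$, $\overline\beta=\frac12$ and $\underline\beta=\frac12$. Nor have we determined the number of errors for a biased coin, where contexts differ in how expensive they are to distort.

## §6. Appendix: Calculations and proofs

***6.1. Notation and two lemmas.*** Throughout, $m=2^k$, asymptotic notation refers to $k\to\infty$, and $c,C$ are positive constants. We write $\mathbb E$ for expectation under $H^*$ and $\mathfrak F_t$ for the $\sigma$-algebra generated by $E^t$. We use the standard inequalities of Chernoff, Hoeffding, Bernstein and Pinsker [3]. We also use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $x$ with probability at most $1/x$. When failure probabilities are summable in $k$, we conclude "a.s. for large $k$" by the Borel–Cantelli lemma.

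For $w\in\{0,1\}^k$, let $N_t(w)$ be the number of $s<t$ with $c_k(E^s)=w$, and let $f_t(w)$ be the fraction of these with $E_{s+1}=1$. Put $G_t=\sum_wN_t(w)D(f_t(w)\Vert\theta)$, omitting unvisited contexts. Every $H$ of order $k$ satisfies

$$\ln\frac{H(E^t)}{H^*(E^t)}=G_t-\sum_wN_t(w)\,D(f_t(w)\Vert q_w).\tag{A.1}$$

The first lemma is a typicality estimate of a known kind (cf. [4]), together with a version of Wilks's theorem.

LEMMA 6.7. *Almost surely, uniformly over $w\in\{0,1\}^k$ and over $t$ with $m^{1/2}\le t\gamma^k\le m^2$,*

$$N_t(w)=(1+o(1))\,tH^*(w),\qquad f_t(w)=\theta+o(1),\qquad G_t=(1+o(1))\,m/2.$$

*Proof.* All union bounds in this proof are over $e^{O(k)}$ cases. Fix $t$, $w$ and an outcome $x$. Apart from at most $k$ initial positions, the occurrences of $wx$ split by position modulo $k+1$ into $k+1$ binomial counts, each of mean at least $cm^{1/2}/k$. By Chernoff's inequality, each has relative deviation above $m^{-1/5}$ with probability at most $2\exp(-cm^{1/10}/k)$. So the count of $wx$ is $(1+O(m^{-1/5}))\,tH^*(wx)$ in all cases, except with summable probability. This gives the first two claims.

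For the third we use the representation in [1]. For given $k$, generate the data from $m$ independent Bernoulli sequences, one per context, reading the next unused symbol of sequence $w$ whenever the context is $w$. Let $S_w(n)$ be the number of ones among its first $n$ symbols, minus $\theta n$. Put $n_w=\lfloor tH^*(w)\rfloor$. By Taylor expansion and the first two claims,

$$G_t=(1+o(1))\sum_w\frac{S_w(N_t(w))^2}{2\theta(1-\theta)n_w}.$$

The variables $S_w(n_w)^2/(\theta(1-\theta)n_w)$ are independent with mean 1, and by Hoeffding's inequality they have uniformly exponential tails. By Bernstein's inequality their sum is within $m^{2/3}$ of $m$, except with probability $2\exp(-cm^{1/3})$.

For each $n$ with $|n-n_w|\le Cm^{-1/5}n_w$, Hoeffding's inequality also gives $|S_w(n)-S_w(n_w)|\le km^{-1/10}\sqrt{n_w}$, except with probability $2e^{-ck^2}$. So replacing $S_w(n_w)$ by $S_w(N_t(w))$ moves the vector $(S_w(n_w)/\sqrt{n_w})_w$ by $o(\sqrt m)$ in Euclidean norm. The third claim follows. □

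LEMMA 6.8. *Let $\mathcal C$ be a set of contexts and $q\in(0,1)$. Suppose that two visited contexts outside $\mathcal C$ have $0<f_t<1$. If*

$$\ln\frac{AZ_t^-}{\pi}<G_t-\sum_{w\in\mathcal C}N_t(w)\,D(f_t(w)\Vert q),\tag{A.2}$$

*then there is a new hypothesis of order $k$, with parameter $q$ on $\mathcal C$, that enters at odds $A$ when given prior $\pi$.*

*Proof.* Call the two contexts $u,v$. Use the parameter $q$ on $\mathcal C$ and $f_t(w)$ on all other visited contexts. By (A.1), the log-likelihood ratio is then the right side of (A.2). It still exceeds the left side if we move $q_u$ slightly. It tends continuously to $-\infty$ as $q_v\to0$, so some value of $q_v$ gives equality. Different values of $q_u$ give different measures, and one of them lies outside the finite set $\Theta_{t-1}$. □

We call the sum in (A.2) the *cost* of the proposal. In all our applications, the assumption about two contexts holds for large $k$ by Lemma 6.7.

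***6.2. Proof of Theorem 3.2.*** For (a), let $k\ge\kappa(t)$ and $w=c_k(E^t)$. Since the priors sum to at most 1,

$$\sum_HP_t(H)\ln\frac{H(E^t)}{H^*(E^t)}=\ln Z_t+\sum_HP_t(H)\ln\frac{P_t(H)}{\pi(H)}\ge\ln\pi^*.$$

Insert (A.1), keep only the term for $w$, and use the convexity of $D$ in its second argument. This yields

$$N_t(w)\,D(f_t(w)\Vert P_t(1))\le G_t+\ln(1/\pi^*).\tag{A.3}$$

We may assume $\alpha<\infty$. Let $k_0$ be least with $t\gamma^{k_0}\le4^{k_0}$, and take $k=\max\{\kappa(t),k_0\}$. Then $k\to\infty$ and $t\gamma^k\le m^2$. Minimality gives $t\gamma^{k_0}>\gamma4^{k_0-1}$, so $(2/\gamma)^{k_0}/t\to0$. Therefore $\limsup m/(2t\gamma^k)=\alpha$, and in particular $t\gamma^k\ge m^{1/2}$ eventually.

On the event of Lemma 6.7, which does not involve the scheme, (A.3) and $H^*(w)\ge\gamma^k$ now give $\limsup D(f_t(w)\Vert P_t(1))\le\alpha$. As $f_t(w)\to\theta$, the predictions eventually stay in a compact subset of $(0,1)$. By uniform continuity we may replace $f_t(w)$ by $\theta$.

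For (b), choose $q$ with $D(\theta\Vert q)=a$, choose $a'\in(a,\alpha)$, and put $u_k=\lceil(2/\gamma)^k/2a'\rceil$. By (4), infinitely many $t$ satisfy $t\le u_{\kappa(t)}$, so infinitely many $k$ satisfy $\kappa(u_k)\ge k$. Among these choose $k_1<k_2<\cdots$ so sparse that the intervals $[u_{k_j},2u_{k_j}]$ are disjoint and $\pi_1,\ldots,\pi_j\ge e^{-k_j}$.

For each chosen $k$, fix a context $w$ with $H^*(w)=\gamma^k$. At the first $t\in[u_k,2u_k]$ with context $w$, propose if possible a hypothesis of order $k$ with $q_w=q$ that enters at odds $k$.

By Lemma 6.7, a.s. for large $k$ this $t$ exists and equals $(1+o(1))u_k$, so the cost is $(1+o(1))(a/a')\,m/2$. By (3), a.s. $\ln Z_t^-=O(k\ln k)$. Hence (A.2) holds for large $k$ and the proposal is made. At these times $|P_t(1)-q|\le1/(k+1)$, which proves (b). □

***6.3. The schemes for Theorems 4.5 and 4.6.*** From now on $\theta=\frac12$, so that Lemma 6.7 covers $m^{3/2}\le t\le m^3$. Under a polynomial schedule, a newcomer in this range has $\ln(1/\pi)=O(k)$.

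*6.3.1. Exponents below one half.* Suppose $\alpha>d(\frac12+\varepsilon)$. Choose $q>\frac12+\varepsilon$ and $a'$ with $d(q)<a'<\alpha$, and define $u_k$ as above. For each large $k$ with $\kappa(u_k)\ge k$, and at each of $\lfloor m/k\rfloor$ consecutive times from $u_k$ on, propose if possible a hypothesis of order $k$ that has parameter $q$ at the current context and enters at odds $k$.

The cost is $(1+o(1))(d(q)/a')\,m/2$. By (3), a.s.

$$\ln Z_t^-\le O(1)+\sum_{j\le k}\frac{2^j}{j}\ln(1+j)=o(m).$$

So for large $k$ all the proposals are made, and they yield $\lfloor m/k\rfloor$ $\varepsilon$-errors by time $O(m^2)$. This proves Theorem 4.5(c) for $\rho'<\frac12$, and hence for $\overline\beta=0$.

*6.3.2. Rounds.* For $b>0$ put

$$T_k(b)=\Big\lceil\frac{4^k}{4b^2k^2\ln2}\Big\rceil,\qquad\text{so that}\qquad\sqrt{t\ln t\log_2t}=(1+o(1))\frac{2^k}{b}\ \text{ at }t=T_k(b).\tag{A.4}$$

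Fix $0<b<b'$ and let $L=\lceil2bk\rceil$. A *$k$-round*, starting at a time $t$ with $\kappa(t)\ge k$, goes as follows.

Propose a new hypothesis of order $k$ that has parameter $1-2^{-L}$ at the contexts $c_k(E^t1^i)$, $0\le i<L$, and enters at odds $L$. The round ends at the first time $t'$ by which either a zero or $L$ ones have followed. If no such hypothesis exists, the round is *idle* and $t'=t+1$. Nothing else is proposed before $t'$, when the next round may start.

We need three facts about rounds.

First, in a round that is not idle, the newcomer's posterior odds after $i<L$ ones are at least $L(1-2^{-L})^L$. So $P_s(1)=1-o(1)$ uniformly for $t\le s<t'$.

Second, if $m^{3/2}\le t\le T_k(b')$, then by Lemma 6.7 the cost is at most

$$(1+o(1))\,L\cdot\frac tm\cdot\frac{L\ln2}{2}\le(1+o(1))\Big(\frac b{b'}\Big)^2\frac m2.$$

So by Lemma 6.8, for large $k$ such a round is not idle, provided $\ln Z_t^-=o(m)$.

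Third, rounds add little to the total weight. Let $R=Z_{t'}^-/Z_t^-$ and condition on $\mathfrak F_t$. If the round is not idle, then $R=X+LY$, where $X$ and $Y$ are the factors by which the old total weight and the newcomer's weight change. Optional stopping gives $\mathbb EX=1$.

Let $F$ be the event that the round ends with a zero. It does so after exactly $i<L$ ones with probability $2^{-i-1}$, and then $Y\le2^{i+1-L}$. Thus $\mathbb E[R1_F]\le1+L^22^{-L}$. The complement of $F$ has probability $2^{-L}$, and there $R\le(1+L)2^L\le e^{2L}$. Using $x^{1/(2L)}\le1+(x-1)/(2L)$, we get

$$\mathbb ER^{1/(2L)}\le1+\tfrac12L2^{-L}+e2^{-L}\le\exp(4L2^{-L}).$$

For an idle round this bound holds by Jensen's inequality. By Ville's inequality, except with probability $e^{-k}$, throughout a stage of at most $n$ consecutive $k$-rounds the value of $\ln Z^-$ at the end of a round exceeds its initial value by at most

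$$2L(4nL2^{-L}+k)=O(k^2nm^{-2b}+k^2).\tag{A.5}$$

*6.3.3. Capture.* Let $\frac12<b<b'<\underline\beta$. From some large time on, play rounds without interruption. A round starting in $[T_{k-1}(b'),T_k(b'))$ is a $k$-round. This obeys $\kappa$, since by (A.4) we have $M(T_{k-1}(b'))>2^{k-1}$ for large $k$.

There are at most $m^2$ $k$-rounds, so (A.5) is $o(m)$. Summing over the stages up to $k$ shows that a.s. $\ln Z_t^-=o(m)$ at the start of every $k$-round. So eventually no round is idle, and $P_t(1)\to1$. This proves the second claim of Theorem 4.6(b).

*6.3.4. Exponents above one half.* Let $0<b<b'<b''<\overline\beta$ with $b''<2b'$. Infinitely many $k$ satisfy $\kappa(T_k(b''))\ge k$. Otherwise $M(t)\le2^{k-1}$ on $[T_{k-1}(b''),T_k(b'')]$ for all large $k$, and (A.4) would give $\overline\beta\le b''$.

For each large such $k$, play consecutive $k$-rounds from time $T_k(b'')$. Stop after $n=\lfloor m^{1+2b}/k^3\rfloor$ rounds, or when the next round would start after $T_k(b')$. These stages are disjoint, and (A.5) is $O(m/k)$. Between stages the total weight is a martingale, so in the gap before stage $k$ it grows by more than a factor $k^2$ with probability at most $k^{-2}$. Again a.s. $\ln Z_t^-=o(m)$ at the start of every $k$-round, and eventually no round is idle.

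If $b<\frac12$, then $nL=o(T_k(b'))$ and all $n$ rounds are played. They give $\mathrm{Err}_{m^2}(\varepsilon)\ge n$. Taking $b$ close to $\min\{\frac12,\overline\beta\}$ completes the proof of Theorem 4.5(c).

If $\overline\beta>\frac12$, take $b>\frac12$. Then $n\ge m^2$, so the rounds cover all of $[T_k(b''),T_k(b')]$ and the errors have positive upper density. This proves the second claim of Theorem 4.6(a). □

***6.4. The guarantees in Theorems 4.5 and 4.6.*** These all follow from one proposition.

PROPOSITION 6.9. *Let $0<b<\frac12$. For every scheme and every $\varepsilon$, a.s. the number of $\varepsilon$-errors $t\le T$ with $\beta(t)\le b$ is at most $T^{1/2+b+o(1)}$.*

If $\overline\beta<\frac12$, letting $b$ decrease to $\overline\beta$ gives Theorem 4.5(b) and the first claim of Theorem 4.6(a). If $\overline\beta\ge\frac12$, Theorem 4.5(b) is trivial. If $\underline\beta<b<\frac12$, then since $M$ is nondecreasing there are $\delta>0$ and infinitely many $T$ such that $\beta(t)\le b$ throughout $[(1-\delta)T,T]$. Only $o(T)$ of these times are $\varepsilon$-errors, which gives the first claim of Theorem 4.6(b).

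To prove the proposition, fix a scheme and $b<b_1<b_2<\frac12$. Let

$$J_k=\{t:\ T_k(b_1)\le t\le T_{k+1}(b_1),\ \kappa(t)\le k\}.$$

This is an interval, contained in $[m^{3/2},m^2]$ for large $k$. By (A.4), every large $t$ with $\beta(t)\le b$ lies in some $J_k$. Since $T_k(b_1)=m^{2-o(1)}$ and $b_2$ can be taken arbitrarily close to $b$, it suffices to show that a.s. $J_k$ contains at most $m^{1+2b_2+o(1)}$ $\varepsilon$-errors.

By (A.1) and Lemma 6.7, a.s. for large $k$,

$$\ln\pi^*\le\ln Z_t\le m\qquad(t\in J_k).\tag{A.6}$$

We use the parameters

$$L=\lceil2b_2k\rceil,\qquad h=\lfloor5\log_2k\rfloor+1,\qquad\ell=\lfloor m/k^4\rfloor,\qquad r=2^{-L}e^{-(\ln k)^3}.$$

Thus $1/r=m^{2b_2+o(1)}$, and $L+h<k$ for large $k$.

The proof has four steps. We describe the hypotheses that matter, show that each has a chance of survival, deduce that newcomers receive little posterior, and convert this into a bound on the errors.

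*6.4.1. Viable hypotheses.* For a hypothesis of order $k$ write $d_w=d(q_w)$. Call it *viable* if

$$\sum_wd_w\le k^3\qquad\text{and}\qquad\sum_{w:\,d_w\ge1}d_w\le\tfrac12L^2\ln2.\tag{A.7}$$

LEMMA 6.10. *A.s. for large $k$, at every $t\in J_k$ the members of $\Theta_t$ that are not viable have total weight at most $m^{-3}$.*

*Proof.* It suffices to show that $H$ is viable if $H(E^t)/H^*(E^t)\ge m^{-3}$. For such $H$, (A.1) and Lemma 6.7 give

$$\sum_wD(f_t(w)\Vert q_w)\le(1+o(1))\frac{m^2}{2t}\le(1+o(1))\,2b_1^2k^2\ln2.$$

The same bound holds for $\sum_wD(f_t(w)\Vert\frac12)$. Now

$$D(f\Vert q)=d(q)+D(f\Vert\tfrac12)-(f-\tfrac12)\ln\frac q{1-q},\qquad\Big|\ln\frac q{1-q}\Big|\le2d(q)+\ln4.$$

So $D(f_t(w)\Vert q_w)\ge(1-o(1))d_w$ uniformly over $w$ with $d_w\ge1$. As $b_1<b_2$, this gives the second condition in (A.7). If $d_w<1$, Pinsker's inequality gives

$$d_w\le C(q_w-\tfrac12)^2\le C\big(D(f_t(w)\Vert q_w)+D(f_t(w)\Vert\tfrac12)\big).$$

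Hence $\sum_wd_w=O(k^2)$, which gives the first condition. □

LEMMA 6.11. *A.s. for large $k$, all $s<u$ in $J_k$ with $u-s\le m$ satisfy $\ln Z_u^-\ge\ln Z_s-k^6$.*

*Proof.* Split any $m$ or fewer consecutive times of $J_k$ into residue classes modulo $k$. Within a class the contexts are independent and uniform, so a given context occurs $k$ or more times with probability at most $1/k!$. By a union bound over $e^{O(k)}$ cases, a.s. for large $k$ no context occurs more than $k^2$ times in any such window.

For viable $H\in\Theta_s$, consider

$$X=\frac{W_u(H)}{W_s(H)}=\prod_{t=s}^{u-1}2H(E_{t+1}\mid E^t),\qquad X'=\prod_{t=s}^{u-1}2\big(1-H(E_{t+1}\mid E^t)\big).$$

Then $XX'=\exp(-2\sum_td_{c_k(E^t)})\ge e^{-2k^5}$. Also $\mathbb E[X'\mid\mathfrak F_s]=1$, so $X'\le e^{k^2}$ except with probability $e^{-k^2}$. There are $O(m^6)$ triples $(s,u,H)$, so a.s. for large $k$ all of them have $X\ge e^{-3k^5}$. By Lemma 6.10 the viable hypotheses carry at least half of $Z_s$, and the claim follows. □

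*6.4.2. Survival.* Fix a viable $H$. For a context $v$, let $V(v)$ be the expected sum of $d_w$ over the first $k$ contexts $w$ visited when fair tosses start from $v$, counting $v$ itself. Call $v$ *settled* for $H$ if $V(v)\le1/k$. Fair tosses preserve the uniform distribution on contexts, so $\sum_vV(v)=k\sum_wd_w\le k^4$. Hence at most $k^5<2^h$ contexts are unsettled.

Suppose the current context is settled, and let $X_i$ be the factor by which the weight of $H$ changes in the next $i$ steps. After $k$ steps the context is uniform, so $-\mathbb E\ln X_\ell\le1/k+\ell k^3/m\le2/k$. Doob's maximal inequality for the nonnegative submartingale $X_i-1-\ln X_i$ gives

$$\Pr\Big(\min_{i\le\ell}X_i\le\tfrac12\Big)\le\frac{2/k}{\ln2-\frac12}\le\frac{11}k.\tag{A.8}$$

Call a context $w$ *regular* if $y\mapsto c_k(wy)$ is injective on the strings $y$ of length at most $L+h$. If $w$ is irregular, two strings of different lengths $i<i'\le L+h$ lead to the same context. Then $w_{i+j}=w_{i'+j}$ for $1\le j\le k-i'$, so $w$ is determined by $i$, $i'$ and its first $i'$ symbols. There are therefore at most $k^22^{L+h}$ irregular contexts.

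Write $H(y\mid w)$ for the probability that $H$ gives to the continuation $y$ from context $w$.

LEMMA 6.12. *For large $k$, for every viable $H$ and regular $w$, there is a string $y$ of length at most $L+h$ such that $c_k(wy)$ is settled for $H$, $2^{-|y|}\ge r$, and $H(y\mid w)\ge r$.*

*Proof.* The condition $2^{-|y|}\ge r$ follows from the bound on the length. Consider the binary tree of strings of length at most $L+h$. Let $\nu(y)$ count the nodes $y'$ extending or equal to $y$ for which $c_k(wy')$ is unsettled. By regularity, $\nu<2^h$ at the root.

At each inner node, designate a child with the smaller value of $\nu$ as *light*. No step increases $\nu$, and a step to a light child at least halves it. So every path from the root that contains $h$ light steps ends in a settled context.

Build a *spine* from the root as follows. Take the light step if $H$ gives it probability at least $1/k$, and otherwise take the other step. Stop after $h$ light steps or $L$ steps in all, whichever comes first. Every initial segment of the spine has $H$-probability at least $k^{-h}(1-1/k)^L\ge k^{-h}/4$. If the spine contains $h$ light steps, it serves as $y$.

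Otherwise the spine has length $L$. For $0\le i<L$, the *$i$-th exit* follows the spine for $i$ steps, takes one step off it, and then takes $h$ light steps. Each exit ends in a settled context.

Consider the $h+1$ nodes from which an exit takes its last $h+1$ steps. These sets of nodes are disjoint for different exits, and by regularity all their contexts are distinct. By (A.7), for some exit the sum of those $d_v\ge1$ over its $h+1$ contexts $v$ is at most $\frac12L\ln2$. Either step from a context $v$ has probability at least $q_v(1-q_v)=e^{-2d_v}/4$. So this exit has $H$-probability at least

$$\tfrac14k^{-h}\cdot2^{-L}(4e^2)^{-(h+1)}=2^{-L}e^{-O((\ln k)^2)}\ge r.\qquad\square$$

*6.4.3. The posterior given to newcomers.* We may assume that $J_k$ has more than one element. Choose times $s_0<\cdots<s_n$, from its first element to its last, with gaps at most $\ell$ and $n=O(mk^4)$. The intervals $(s_j,s_{j+1}]$ are *blocks*. The *level* of a time $t$ is $\lfloor\ln Z_t\rfloor$, and a *cell* is the set of times in a given block with a given level. Call $t$ *good* if a viable hypothesis is proposed at $t$ and $c_k(E^t)$ is regular.

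LEMMA 6.13. *A.s. for large $k$, in every cell the sum of $p_t$ over the good times is at most $2k^4/r$.*

*Proof.* Fix a block and a level $\lambda$. Let $\tilde p_t=p_t$ if $t$ is good and in the corresponding cell, and $\tilde p_t=0$ otherwise. This is $\mathfrak F_t$-measurable. Put $Q=k^2/r+k$. We claim that for large $k$ and every stopping time $\sigma$, on the event $\sigma<\infty$,

$$\Pr\Big(\sum_{t>\sigma}\tilde p_t>Q\ \Big|\ \mathfrak F_\sigma\Big)\le\frac12.\tag{A.9}$$

Work conditionally on $\mathfrak F_\sigma$. Let $\tau$ be the first time at which the sum of the $\tilde p_t$ after $\sigma$ reaches $k^2/r$, with $\tau=\infty$ if it never does. Put $a_t=\tilde p_t1_{\{\sigma<t\le\tau\}}$. Then $r\sum_ta_t\le2k^2$, and $r\sum_ta_t\ge k^2$ if $\tau<\infty$.

When $a_t>0$, let $y_t$ be the string that Lemma 6.12 provides for the newcomer and the current context. Define

$$\xi_t=a_t\,r\,2^{|y_t|}\cdot1\{E^t\text{ is continued by }y_t\},$$

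and put $\xi_t=0$ when $a_t=0$. Then $0\le\xi_t\le1$ and $\mathbb E[\xi_t\mid\mathfrak F_t]=ra_t$, and $\xi_t$ is $\mathfrak F_{t+k}$-measurable. The variables $\xi_t-ra_t$ are therefore orthogonal at distance $k$ or more, so

$$\mathbb E\Big(\sum_t(\xi_t-ra_t)\Big)^2\le2k\sum_t\mathbb E\xi_t\le4k^3.$$

The newcomer enters with weight $p_tZ_t\ge a_te^\lambda$. If $\xi_t>0$, then at time $t+|y_t|$ it has weight at least $e^\lambda\xi_t$, and the context is settled for it. Put $\xi_t'=\xi_t$ if it loses at least half of the weight it then has at some point in the following $\ell$ steps, and $\xi_t'=0$ otherwise. By (A.8), $\mathbb E\sum_t\xi_t'\le22k$.

By the inequalities of Chebyshev and Markov, except with probability $O(1/k)$, both $|\sum_t(\xi_t-ra_t)|$ and $\sum_t\xi_t'$ are at most $k^2/4$. Suppose this is so and $\tau<\infty$. Then every time $u\ge\tau+k$ in the block has

$$Z_u\ge\tfrac12e^\lambda\sum_t(\xi_t-\xi_t')\ge\tfrac14k^2e^\lambda\ge e^{\lambda+1},$$

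and so lies outside the cell. Hence $\sum_{t>\sigma}\tilde p_t\le(k^2/r+1)+(k-1)=Q$. The same bound is immediate if $\tau=\infty$. This proves (A.9).

Now apply (A.9) repeatedly, restarting whenever the sum since the last restart exceeds $Q$. The total in the cell exceeds $k^2(Q+1)$, which is at most $2k^4/r$, with probability at most $2^{-k^2}$. A union bound over the blocks and the $O(m)$ levels allowed by (A.6) completes the proof. □

Next we count the cells. Put $\Delta_j=\ln Z_{s_{j+1}}-\ln Z_{s_j}$. By Lemma 6.11, each $t$ in the $j$-th block satisfies

$$\ln Z_{s_j}-k^6\le\ln Z_t\le\ln Z_{s_{j+1}}+k^6.$$

So this block has at most $\Delta_j+2k^6+2$ nonempty cells. The $\Delta_j$ telescope, and by (A.6) there are $O(mk^{10})$ nonempty cells in all. By Lemma 6.13, the good times thus contribute at most $m^{1+2b_2+o(1)}$ to $\sum_{s_0<t\le s_n}p_t$.

By Lemma 6.7 each context occurs $O(m)$ times in $J_k$. So the times with an irregular context contribute $O(k^22^{L+h}m)=m^{1+2b_2+o(1)}$. By Lemma 6.10, newcomers that are not viable contribute $O(1/m)$. Altogether,

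$$\sum_{s_0<t\le s_n}p_t\le m^{1+2b_2+o(1)}.$$

We pass from $p_t$ to $\iota_t$. If $\iota_t\le2k^6$, then $\iota_t\le(1+\iota_t)p_t\le3k^6p_t$. For the remaining times in the $j$-th block, apply Lemma 6.11 to the stretches before, between and after them. This gives $\Delta_j+k^6\ge\sum(\iota_t-k^6)\ge\frac12\sum\iota_t$, with the sums taken over these times. Over all blocks they therefore contribute $O(mk^{10})$. We conclude that a.s.

$$\sum_{s_0<t\le s_n}\iota_t\le m^{1+2b_2+o(1)}.\tag{A.10}$$

*6.4.4. From posteriors to errors.* The last step is a standard Hellinger argument (cf. [6]). Put $\delta_t=P_t(1)-\frac12$. Then

$$\mathbb E\Big[\sqrt{2P_t(E_{t+1})}\ \Big|\ \mathfrak F_t\Big]=\tfrac12\big(\sqrt{1+2\delta_t}+\sqrt{1-2\delta_t}\big)\le e^{-\delta_t^2/2}.$$

So $\prod_{t=s_0}^{s_n-1}e^{\delta_t^2/2}\sqrt{2P_t(E_{t+1})}$ has expectation at most 1, and a.s. for large $k$ it is at most $e^k$. Taking logarithms and using (3), (A.6) and (A.10),

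$$\sum_{t=s_0}^{s_n-1}\delta_t^2\le2k+\ln\frac{Z_{s_0}}{Z_{s_n}}+\sum_{s_0<t\le s_n}\iota_t\le m^{1+2b_2+o(1)}.$$

Every $\varepsilon$-error in $J_k$ other than $s_n$ contributes more than $\varepsilon^2$ to the left side. This proves Proposition 6.9. □
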